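\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\always}{\Box}
\newcommand{\eventu}{\Diamond}
\newcommand{\ralways}{\mathord{\boxdot}}
\newcommand{\reventu}{\mathord{\ooalign{$\Diamond$\cr\hidewidth$\cdot$\hidewidth\cr}}}
\newcommand{\rimplies}{\Rrightarrow}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\release}{\mathbin{\mathcal{R}}}
\newcommand{\runtil}{\mathbin{\dot{\mathcal{U}}}}
\newcommand{\rrelease}{\mathbin{\dot{\mathcal{R}}}}
\newcommand{\AP}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\tv}{\mathsf{b}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
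\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\begin{document}

\title[Being robust is not free]{Being robust is not free: a trichotomy for verifying\\ pattern-based assume-guarantee specifications\\ in robust linear temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust linear temporal logic (rLTL) lets a designer require that a guarantee degrades no more than the assumptions do. The known bounds for model-checking such specifications are exponential in the number $n$ of assumptions. In this paper we determine when they can be made polynomial. We consider a conjunction of assumptions that robustly implies a conjunction of guarantees, where all conjuncts are instances of a fixed finite set of patterns and invariants are allowed as guarantees. Exactly one of three cases occurs, and it is decidable which: (1) the violations are recognized by B\"uchi automata of size linear in $n$; (2) such automata need at least $2^{n-1}$ states in the worst case, yet model-checking takes polynomial time; or (3) they need that many states and model-checking is coNP-hard. The third case includes every assumption pattern that starts with an always, eventually, or release operator and can take the truth value $0001$. Both GR(1) and strong fairness move from polynomial time to coNP-complete when read robustly. We also show that every monotone, permutation-invariant semantics of ``always $p$'' with five or more linearly ordered values has an NP-hard threshold, whereas four values can be had with automata of linear size.
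\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A reactive system is designed under assumptions about its environment, and there are usually many of them: an invariant for each sensor, a fairness condition for each process or channel. They tend to be instances of a few recurring patterns~\cite{DAC99}. The logic rLTL of Tabuada and Neider~\cite{TN16} gives such specifications a meaning even when the assumptions fail. It grades formulae on the scale $0000\prec0001\prec0011\prec0111\prec1111$, and the specification:
\begin{equation}
\label{eq:spec}
\Phi=(\alpha_1\land\dots\land\alpha_n)\rimplies(\gamma_1\land\dots\land\gamma_m)
\end{equation}
is true when the guarantees $\gamma_l$ hold at least to the degree to which the assumptions $\alpha_i$ do.

Anevlavis, Philippe, Neider, and Tabuada~\cite{APNT22} identify a fragment of rLTL built around formulae of this shape. For it they lower the bound on the automata used in model-checking from $\bigO(5^{|\Phi|})$ to $\bigO(3^{|\Phi|})$, where $|\Phi|$ is the number of subformulae. They point out that the fragment contains GR(1)~\cite{BJP12} and the common specification patterns. In an experiment with a growing number of strong fairness assumptions, they find that robust verification scales much like classical verification. They also ask for lower bounds.

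For patterns of fixed size, the bound above is exponential in $n$. Classical verification often does much better: both GR(1) and strong fairness can be checked in polynomial time~\cite{EL87}. This raises the question studied here. \emph{For which assumption patterns can the exponential bound for robust verification be replaced by a polynomial one?}

To see that the answer differs from the classical one, take the robust GR(1) formula $\bigwedge_i\ralways\reventu p_i\rimplies\ralways\reventu q$. Besides its classical meaning it requires $\bigwedge_i\eventu p_i\Rightarrow\eventu q$, and finding a path that satisfies a conjunction of eventualities is NP-hard~\cite{SC85}. This observation settles one pattern. In this paper we settle all of them.

Each of the four bits of a pattern defines an $\omega$-regular language. We introduce two decidable classes of such languages, the \emph{simple} ones and the larger class of \emph{tame} ones. For any fixed finite sets of assumption and guarantee patterns, the latter containing $\ralways q$, Theorem~\ref{thm:main} shows the following. If the relevant bits of the assumption patterns are all simple, automata with $\bigO(nm)$ states suffice; otherwise $2^{n-1}$ states are needed in the worst case. If these bits are all tame, model-checking takes polynomial time; otherwise it is coNP-hard. The bound on automata is unconditional, and the hardness result applies to every algorithm. The proofs work for arbitrary $\omega$-regular languages, so they classify classical LTL assumptions as well.

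Three case studies then apply the classification to rLTL. They show that: (1) the last bit is not tame for any pattern that starts with an always, eventually, or release operator and can take the value $0001$; (2) robust GR(1) and the specification used in the scalability experiment of~\cite{APNT22} are coNP-complete to model-check; and (3) among monotone, permutation-invariant semantics for $\always p$ on a linear scale, four is the largest number of truth values for which all thresholds are tame.

\subsection{Between fairness and intractability}
\label{subsec:related}

The closest earlier work is on particular assumptions. Sistla and Clarke~\cite{SC85} give the hardness result quoted above. Emerson and Lei~\cite{EL87} show that paths satisfying strong fairness conditions can be found in polynomial time, and that general fairness conditions make the problem NP-complete. Our layered reductions follow the style of these two papers, and the first phase of our algorithm extends the pruning procedure of Emerson and Lei. Li et al.~\cite{LSFZ16} give a procedure for further fairness formulae that avoids building an automaton for the whole assumption.

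On the side of automata, Safra and Vardi~\cite{SV89} prove that strong fairness conditions can require exponentially large B\"uchi automata. Our lower bound uses cut-and-paste and pumping arguments of the same kind. We use them to derive a normal form for \emph{every} language that escapes the exponential bound.

Other classifications of LTL model-checking restrict the operators~\cite{BMS11}, or the temporal depth and the number of propositions~\cite{DS02}. These parameters do not separate the cases that concern us. For instance, a language with $\land$, $\always$, and $\eventu$ contains both $\bigwedge_i\always\eventu p_i$ and $\bigwedge_i\eventu p_i$. Fixing a set of patterns is instead analogous to fixing a constraint language, as in Schaefer's theorem~\cite{Sch78}. The idea of explaining tractability by closure properties also comes from constraint satisfaction~\cite{JCG97}. We do not know of a published classification of model-checking, or of automaton size, over all $\omega$-regular assumption patterns.

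Finally, work on rLTL monitoring~\cite{MNS20} and synthesis~\cite{TN16,NNZ22} compares rLTL with LTL over unrestricted formulae and finds the same asymptotic complexity. The separations in this paper appear once the patterns are fixed.

\subsection{Outline of the paper}
Section~\ref{sec:prelims} recalls rLTL and the facts we need about $\omega$-regular languages. Section~\ref{sec:problem} states the model-checking problem, and Section~\ref{sec:trichotomy} classifies it. The case studies are in Section~\ref{sec:cases}, and Section~\ref{sec:conclusion} concludes. The proof of the lower bound on automata is given in Appendix~\ref{app:gap}.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation}
Alphabets are finite, and positions in words start at $0$. A word over $\Sigma^n$ is viewed as $n$ parallel \emph{tracks} over $\Sigma$. For $L\subseteq\Sigma^\omega$, we write $L^{\otimes n}$ for the set of infinite words all of whose $n$ tracks are in $L$. Once a length $d$ is fixed, we cut a word over $\Sigma$ into consecutive \emph{blocks} of $d$ letters.

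A generalized B\"uchi automaton (GBA) is nondeterministic and may have any number of acceptance sets. A run is accepting if it meets each of them infinitely often. A B\"uchi automaton has one acceptance set. The \emph{computations} of a finite Kripke structure $\K$ over a set $\AP$ of propositions are the words over $2^{\AP}$ that label its infinite paths from initial states.

\subsection{Review of rLTL}
The valuation $V(\sigma,\varphi)$ of an rLTL formula $\varphi$ on an infinite word $\sigma$ is one of:
\[
\tv_1=1111\ \succ\ \tv_2=0111\ \succ\ \tv_3=0011\ \succ\ \tv_4=0001\ \succ\ \tv_5=0000 .
\]
Its $j$-th bit is the truth value of an LTL formula $\varphi^{(j)}$, defined as follows~\cite[Table~2]{APNT22}. For a proposition, $p^{(j)}=p$. Conjunction, disjunction, next, robust eventually $\reventu$, and robust until $\runtil$ act on each bit as their LTL counterparts do. Negation and robust implication are given by:
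\[
(\neg\varphi)^{(j)}=\neg\varphi^{(1)},\qquad
(\varphi\rimplies\psi)^{(j)}=\bigwedge_{t=j}^{4}\bigl(\varphi^{(t)}\Rightarrow\psi^{(t)}\bigr).
\]
Thus $\varphi\rimplies\psi$ has the value $1111$ if $V(\sigma,\varphi)\preceq V(\sigma,\psi)$, and the value $V(\sigma,\psi)$ otherwise. The four bits of robust always and robust release are:
\begin{align*}
\ralways\psi&:\quad \always\psi^{(1)},\quad \eventu\always\psi^{(2)},\quad \always\eventu\psi^{(3)},\quad \eventu\psi^{(4)};\\
\varphi\rrelease\psi&:\quad \varphi^{(1)}\release\psi^{(1)},\quad \eventu\varphi^{(2)}\lor\eventu\always\psi^{(2)},\quad \eventu\varphi^{(3)}\lor\always\eventu\psi^{(3)},\quad \eventu\varphi^{(4)}\lor\eventu\psi^{(4)}.
\end{align*}
We write $L_j(\varphi)$ for the language of $\varphi^{(j)}$. It consists of the words with $V(\sigma,\varphi)\succeq\tv_j$.

\subsection{Review of $\omega$-regular languages}
\label{subsec:semigroups}
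We use three standard facts~\cite{PP04}. First, every nonempty $\omega$-regular language contains an ultimately periodic word. Second, for an $\omega$-regular $L\subseteq\Sigma^\omega$ one can compute a morphism $h$ from $\Sigma^+$ to a finite semigroup such that, for all nonempty words $w_i,w_i'$:
\begin{equation}
\label{eq:saturate}
h(w_i)=h(w_i')\text{ for all }i\quad\text{implies}\quad\bigl(w_0w_1\cdots\in L\iff w_0'w_1'\cdots\in L\bigr).
\end{equation}
Third, by Ramsey's theorem, every infinite sequence of nonempty words has a tail that can be grouped into consecutive products with one and the same idempotent image under $h$.

The set $h(\Sigma)$ has an idempotent power under multiplication of sets. Hence we can compute $d\ge1$ and a subsemigroup $T$ with:
\begin{equation}
\label{eq:stable}
h(\Sigma^{md})=T\quad\text{for all }m\ge1 .
\end{equation}
Here $\Sigma^{md}$ is the set of words of length $md$. This is the familiar stable semigroup, see~\cite{Str94}. We call $(h,d,T)$ a \emph{stable morphism} for $L$.

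Every $s\in T$ can be written as:
\begin{equation}
\label{eq:factor}
s=s'es''\quad\text{with }s',e,s''\in T\text{ and }ee=e .
\end{equation}
Indeed, by~\eqref{eq:stable} we have $s=s_1\cdots s_{|T|+2}$ with all $s_i\in T$. There are $a<b\le|T|+1$ with $s_1\cdots s_a=s_1\cdots s_b$. Take this element as $s'$, an idempotent power of $s_{a+1}\cdots s_b$ as $e$, and $s''=s_{a+1}\cdots s_{|T|+2}$.

\section{The \lowercase{r}LTL model-checking problem for patterns}
\label{sec:problem}

A \emph{pattern} is any rLTL formula $\alpha$. Its languages $L_j(\alpha)$ are taken over the alphabet of its own propositions. An \emph{instance} of $\alpha$ replaces these propositions by Boolean combinations of propositions from $\AP$. Such combinations take only the values $0000$ and $1111$. An instance therefore determines a letter-to-letter map $\ell$, and its value on $\sigma$ is $V(\ell(\sigma),\alpha)$. We call $\ell(\sigma)$ the track of the instance.

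\begin{problem}[$\MC(\Gamma,\Lambda,j)$]
Fix nonempty finite sets $\Gamma$ and $\Lambda$ of patterns and $j\in\{1,2,3,4\}$. The input is a Kripke structure $\K$ and a formula $\Phi$ as in~\eqref{eq:spec}, where $n,m\ge1$, each $\alpha_i$ is an instance of a pattern in $\Gamma$, and each $\gamma_l$ is an instance of a pattern in $\Lambda$. Does $V(\sigma,\Phi)\succeq\tv_j$ hold for all computations $\sigma$ of $\K$?
\end{problem}

If the patterns contain no robust implication, then $\Phi$ belongs to the fragment of~\cite{APNT22}. We do not need this restriction. The automata-based approach to the problem intersects $\K$ with an automaton for the set of violations:
\begin{equation}
\label{eq:bad}
\Bad_j(\Phi)=\{\sigma\mid V(\sigma,\Phi)\prec\tv_j\}
=\bigcup_{t=j}^{4}\ \bigcup_{l=1}^{m}\Bigl(\,\bigcap_{i=1}^{n}L_t(\alpha_i)\setminus L_t(\gamma_l)\Bigr).
\end{equation}

For the lower bounds we isolate a single bit. Let $\Phi_n(\alpha)=(\alpha_1\land\dots\land\alpha_n)\rimplies\ralways q$, where the $\alpha_i$ are copies of $\alpha$ on disjoint propositions and $q$ is a further proposition. Consider the following behaviors of $q$:
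\[
\theta_1=\emptyset\{q\}^\omega,\qquad \theta_2=(\emptyset\{q\})^\omega,\qquad \theta_3=\{q\}\emptyset^\omega,\qquad \theta_4=\emptyset^\omega .
\]

\begin{lemma}
\label{lem:isolate}
Suppose that $q$ follows $\theta_t$ in $\sigma$. Then $V(\sigma,\Phi_n(\alpha))=\tv_{t+1}$ if the $n$ tracks of $\sigma$ are all in $L_t(\alpha)$, and $V(\sigma,\Phi_n(\alpha))=1111$ otherwise.
\end{lemma}

\begin{proof}
The guarantee has the value $\tv_{t+1}$. The antecedent has a larger value exactly when every $\alpha_i$ has value at least $\tv_t$.
\end{proof}

\begin{remark}
\label{rem:bit4}
For $t=4$, the same proof works with any guarantee whose value on $\emptyset^\omega$ is $0000$, such as $q$ or $\ralways\reventu q$.
\end{remark}

\section{A trichotomy for \lowercase{r}LTL model-checking}
\label{sec:trichotomy}

\subsection{Main results}
We first define the two classes of languages. A \emph{box} of length $d$ is a set of words of the form $\Sigma_0\Sigma_1\cdots\Sigma_{d-1}$ with each $\Sigma_i\subseteq\Sigma$.

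\begin{definition}[Simple languages]
\label{def:simple}
A language $L\subseteq\Sigma^\omega$ is \emph{simple} if:
\begin{equation}
\label{eq:simple}
L=I\,A^*\,(R^*F)^\omega
\end{equation}
for boxes $I$, $A$, $R$ of a common length $d\ge1$ with $R\subseteq A$, and a regular language $F\subseteq R^+$.
\end{definition}

In other words, the first block is in $I$, all later blocks are in $A$, almost all blocks are in $R$, and infinitely many disjoint groups of consecutive blocks spell words of $F$. The languages of $\always p$, $\eventu\always p$, and $\always\eventu p$ are simple, with $d=1$.

\begin{definition}[Tame languages]
\label{def:tame}
Let $k\ge1$ and let $B$ be the set of words of length $k$. An $\omega$-regular language $L\subseteq\Sigma^\omega$ is \emph{$k$-tame} if the following hold for all $x,z\in B$, all $u_0,u_1,v_0,v_1\in B^*$, and all $\tau\in\Sigma^\omega$:
\begin{itemize}
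\item[(E)] if $xu_0zv_0\tau\in L$ and $xu_1zv_1\tau\in L$, then $xu_0zv_1\tau\in L$; and
\item[(M)] if $xu_0(zv_0)^\omega\in L$ and $xu_1(zv_1)^\omega\in L$, then $xu_0\bigl((zv_0)^N(zv_1)^N\bigr)^\omega\in L$ for some $N\ge1$.
\end{itemize}
The language is \emph{tame} if it is $k$-tame for some $k$.
\end{definition}

Condition (E) allows us to \emph{exchange} parts of two words that start alike, end alike, and meet in a block $z$. Condition (M) allows us to \emph{merge} two cycles that meet in a block $z$.

\begin{theorem}
\label{thm:main}
Let $\Gamma$ and $\Lambda$ be fixed nonempty finite sets of patterns with $\ralways q\in\Lambda$, let $j\in\{1,2,3,4\}$, and let $\mathcal L=\{L_t(\alpha)\mid\alpha\in\Gamma,\ j\le t\le4\}$.
\begin{enumerate}
\item If all languages in $\mathcal L$ are simple, then $\Bad_j(\Phi)$ is recognized by a B\"uchi automaton with $\bigO(nm)$ states, for every input formula $\Phi$ of $\MC(\Gamma,\Lambda,j)$.
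\item If some $L_t(\alpha)\in\mathcal L$ is not simple, then every GBA for $\Bad_j(\Phi_n(\alpha))$ has at least $2^{n-1}$ states, for every $n\ge1$.
\item If all languages in $\mathcal L$ are tame, then $\MC(\Gamma,\Lambda,j)$ is solvable in polynomial time.
\item If some language in $\mathcal L$ is not tame, then $\MC(\Gamma,\Lambda,j)$ is coNP-hard. Moreover, unless the Exponential Time Hypothesis (ETH) fails, it is not solvable in time $2^{o(n)}$ times a polynomial in the input size.
\end{enumerate}
Every simple language is tame, and both properties are decidable.
\end{theorem}

The constant in (1) and the degree of the polynomial in (3) depend on the patterns. Since simple languages are tame, the theorem leaves three cases. Section~\ref{subsec:patterns} shows that each of them occurs.

The remainder of this section proves Theorem~\ref{thm:main}. We treat the size of automata, then the polynomial algorithm, and then hardness. The following elementary properties are used throughout.

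\begin{lemma}
\label{lem:basic}
Let $L$ be $\omega$-regular with stable morphism $(h,d,T)$.
\begin{enumerate}
\item In Definitions~\ref{def:simple} and~\ref{def:tame}, the block length can be replaced by any of its multiples.
\item $L$ is tame if and only if it is $d$-tame, and this is decidable.
\item If $L$ is simple, then it is tame.
\end{enumerate}
\end{lemma}

\begin{proof}
1) To multiply the block length in~\eqref{eq:simple} by $c$, use $IA^{c-1}$, $A^c$, $R^c$, and $R^*FR^*\cap(R^c)^+$. To derive (E) and (M) for $ck$ from the same conditions for $k$, keep the first $k$ letters of $x$ and $z$, and move their remaining letters into $u_0,u_1$ and $v_0,v_1$, respectively.

2) By~\eqref{eq:saturate}, conditions (E) and (M) depend on the nonempty finite words involved only through their images. By~\eqref{eq:stable}, these images range over $T$ whenever the block length is a multiple of $d$. A $k$-tame language is $kd$-tame by 1), and hence $d$-tame. For each of the finitely many choices of images, (E) is an inclusion between $\omega$-regular sets of words $\tau$, and in (M) it suffices to try $N\le|T|^2$.

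3) Let $k$ be the block length in~\eqref{eq:simple}. In (E), the new word has its first block in $I$, its other blocks in $A$, and the same tail as the given words. In (M), all blocks of $zv_0$ and $zv_1$ are in $R$, and for large $N$ some consecutive blocks of $(zv_0)^N$ spell a word of $F$. In both cases the new word is in $L$.
\end{proof}

\subsection{A gap in the size of automata}

\begin{lemma}
\label{lem:linear}
Fix a finite set of simple languages. If $L^1,\dots,L^n$ belong to it and $\ell_1,\dots,\ell_n$ are letter-to-letter maps, then $\bigcap_i\ell_i^{-1}(L^i)$ is recognized by a B\"uchi automaton with $\bigO(n)$ states.
\end{lemma}

\begin{proof}
Write $L^i=I_iA_i^*(R_i^*F_i)^\omega$ with a common block length $d$. The automaton stores the position modulo $d$ and one of three stages, in which it checks the boxes $I_i$, $A_i$, and $R_i$, respectively. A box is checked letter by letter, so this needs no further memory. Because $R_i\subseteq A_i$, all tracks may enter the third stage at one common block boundary, which is guessed. In that stage the automaton runs a finite automaton for $R_1^*F_1$ on track $1$, then one for $R_2^*F_2$ on track $2$, and so on cyclically. It accepts if it completes infinitely many rounds.
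\end{proof}

The next lemma is the converse, in a strong form: saving a single state for a single $n$ already forces the shape~\eqref{eq:simple}.

\begin{lemma}[Gap lemma]
\label{lem:gap}
Let $L$ be $\omega$-regular. If, for some $n\ge1$, a GBA with fewer than $2^n$ states recognizes $L^{\otimes n}$, then $L$ is simple. Moreover, it is decidable whether $L$ is simple.
\end{lemma}

The full proof is in Appendix~\ref{app:gap}. Its starting point is that two words of $L$ can be distributed over the tracks in $2^n$ ways. Two of the resulting runs must share a state, and splicing them produces a new word of $L$ on one track. Three different choices of the shared state yield the boxes $I$ and $A$, the box $R$, and the language $F$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (1) and (2)]
Each of the at most $4m$ terms of~\eqref{eq:bad} is the intersection of a language from Lemma~\ref{lem:linear} with a language that has a B\"uchi automaton of constant size. This gives (1).

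For (2), take a GBA for $\Bad_j(\Phi_n(\alpha))$. Form its product with a two-state automaton that forces $q$ to follow $\theta_t$, and erase $q$ from the labels. Since $\tv_{t+1}\prec\tv_j$, Lemma~\ref{lem:isolate} shows that the result recognizes $L_t(\alpha)^{\otimes n}$. By Lemma~\ref{lem:gap}, it has at least $2^n$ states.
\end{proof}

\subsection{Model-checking tame assumptions}

For tame languages we can avoid the product of the $n$ automata. It is enough to examine one assumption at a time and discard the edges that it cannot use.

\begin{lemma}
\label{lem:algorithm}
Fix a finite set of tame languages. Given a B\"uchi automaton $\A$, languages $L^1,\dots,L^n$ from this set, and letter-to-letter maps $\ell_1,\dots,\ell_n$ defined on the labels of $\A$, one can decide in polynomial time whether $\A$ accepts a word of $\bigcap_i\ell_i^{-1}(L^i)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, all the languages are $k$-tame for one constant $k$. Form a graph whose vertices are the sequences of $k$ consecutive transitions of $\A$. There is an edge from one sequence to another if the second starts in the state where the first ends. Each vertex carries one block for each track.

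We try every vertex that starts in an initial state, and make a fresh copy $s$ of it with no incoming edges. We also try every original vertex $r$ that contains an accepting state. Fix such a pair. A \emph{route} is an infinite path from $s$ that visits $r$ infinitely often. It is \emph{$i$-valid} if its $i$-th track is in $L^i$. We show that Algorithm~\ref{alg:prune} decides whether some route is $i$-valid for all $i$.

\begin{algorithm}[t]
\caption{Searching for a route that satisfies $n$ tame assumptions.}
\label{alg:prune}
$C:=$ the set of all edges\;
\While{there are $i$ and an edge in $C$ such that no $i$-valid route takes this edge infinitely often and eventually stays in $C$}{remove this edge from $C$\;}
\For{$i=1,\dots,n$}{$D_i:=$ the edges taken by some $i$-valid route that eventually stays in $C$\;}
\Return whether $r$ is reachable from $s$ using edges of $D_1\cap\dots\cap D_n$\;
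\end{algorithm}

Each test is an emptiness check for the product of the graph with automata of constant size, so the running time is polynomial. Suppose a route is $i$-valid for all $i$. Then the edges it takes infinitely often are never removed from $C$, all its edges are in every $D_i$, and the algorithm answers yes.

Conversely, suppose the answer is yes, and let $C$ have its final value. We write paths as sequences of vertices. A \emph{cycle at $z$} is a sequence $zv$ such that $zvz$ is a path, and it is \emph{in $C$} if this path is. Call a route \emph{$i$-admissible} if it is $i$-valid and eventually stays in $C$. If some $i$-admissible route contains a given finite path, once or infinitely often, then so does an ultimately periodic one, because these conditions are $\omega$-regular. The proof has three steps.

\smallskip
1) \emph{For each $i$, every finite path in $C$ with at least one edge occurs infinitely often in some $i$-admissible route.}
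For a single edge, this is the exit condition of the loop. Consider a longer path $\pi z'$, where $\pi$ ends in $z$. By induction there are $i$-admissible routes $su_0(zv_0)^\omega$ and $su_1(zv_1)^\omega$ such that $zv_0z$ ends with $\pi$ and $zv_1z$ begins with $zz'$. By (M), the route $su_0((zv_0)^N(zv_1)^N)^\omega$ is $i$-admissible for some $N$. It contains $\pi z'$ infinitely often.

\smallskip
2) \emph{There is a cycle $g$ at $r$, independent of $i$, such that each edge of $D_i$ is taken by an $i$-valid route of the form $su\,g^\omega$.}
Let $h_i$ satisfy~\eqref{eq:saturate} for $L^i$. For a cycle $c$ at $r$ in $C$, let $\eta(c)$ be the tuple of the images of its $n$ tracks under $h_1,\dots,h_n$. These tuples form a finite semigroup $S$, which is nonempty because $D_1\neq\emptyset$. Choose an idempotent $f\in S$ with $|fSf|$ minimal, and a cycle $g$ at $r$ in $C$ with $\eta(g)=f$.

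The only idempotent in $fSf$ is $f$. Indeed, if $e\in fSf$ is idempotent, then $eSe\subseteq fSf$, with equality by minimality. Hence $f\in eSe$, and so $f=ef=e$.

Given an edge of $D_i$, take an $i$-admissible route $su_0c_0^\omega$ such that $c_0$ is a cycle at $r$ and the edge occurs in $su_0$. Step 1), applied to the path $gr$, gives an $i$-admissible route $su_1(gc_1)^\omega$, where $c_1$ is a cycle at $r$. By (M), for some $N$ the route:
\[
su_0\bigl(c_0^N(gc_1)^N\bigr)^\omega=su_0c_0^N(gc)^\omega,\qquad c=c_1(gc_1)^{N-1}c_0^N,
\]
is $i$-valid. Since $\eta(gg)=\eta(g)$, property~\eqref{eq:saturate} lets us replace $(gc)^\omega$ by $(gcg)^\omega$. Some power of $\eta(gcg)\in fSf$ is idempotent, and therefore equals $f$. So we may further replace $(gcg)^\omega$ by $g^\omega$.

\smallskip
3) \emph{If $w_0\cdots w_b$ is a path from $s$ to $r$ in $\bigcap_iD_i$, then $w_0\cdots w_{b-1}g^\omega$ is $i$-valid for every $i$.}
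Fix $i$. We show by induction on $a=1,\dots,b$ that there is an $i$-valid route of the form $w_0\cdots w_a\,v\,g^\omega$. For $a=1$ this follows from Step 2), since an edge leaving $s$ can only be the first edge of a route. Suppose it holds for some $a<b$. Step 2) gives an $i$-valid route $su\,w_aw_{a+1}v'g^\omega$. Applying (E) at the common vertex $w_a$ shows that $w_0\cdots w_aw_{a+1}v'g^\omega$ is $i$-valid.

We thus obtain an $i$-valid route $w_0\cdots w_{b-1}\,r\,v\,g^\omega$. With $g=rg'$, the same route can be written as $(w_0\cdots w_{b-1}rv)\,r\,g'\,g^\omega$. Applying (E) to these two decompositions shows that $w_0\cdots w_{b-1}\,r\,g'\,g^\omega=w_0\cdots w_{b-1}g^\omega$ is $i$-valid. This route does not depend on $i$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (3)]
For each $t\ge j$ and $l\le m$, build a B\"uchi automaton for the computations of $\K$ outside $L_t(\gamma_l)$. Apply Lemma~\ref{lem:algorithm} to it and the $t$-th bits of the assumptions. By~\eqref{eq:bad}, these at most $4m$ tests decide the problem.
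\end{proof}

\subsection{Hardness of all other assumptions}

\begin{lemma}
\label{lem:hard}
Let $L\subseteq\Sigma^\omega$ be a fixed $\omega$-regular language that is not tame. From a 3-CNF formula with $M$ clauses one can construct, in polynomial time, a Kripke structure with $n\le6M$ tracks over $\Sigma$ that has a computation in $L^{\otimes n}$ if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Let $(h,d,T)$ be a stable morphism for $L$. Call a sequence in $T^\omega$ \emph{accepted} if replacing its terms by preimages under $h$ gives a word of $L$. By~\eqref{eq:saturate}, this does not depend on the preimages, and it is unaffected by multiplying finite groups of consecutive terms.

It suffices to construct a graph whose vertices carry an element of $T$ on each track. By~\eqref{eq:stable}, each vertex can then be replaced by a chain of $d$ states. Our graphs consist of layers, each completely connected to the next.

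Either (E) or (M) fails for $k=d$. Fix words witnessing the failure. Using~\eqref{eq:factor}, write $h(x)=x'ex''$ and $h(z)=z'fz''$ with $e$ and $f$ idempotent, and put $X=x'e$. The idempotents will let a track wait while the graph acts on other tracks. Below, the image of an empty word is omitted from products.

\smallskip
1) \emph{Condition (E) fails.} The words $\tau$ that witness the failure form an $\omega$-regular set. So we may take $\tau=yw^\omega$, where $|y|$ and $|w|$ are positive multiples of $d$ and $g=h(w)$ is idempotent. For $a\in\{0,1\}$ put:
\[
U_a=e\,x''\,h(u_a)\,z'f,\qquad W_a=f\,z''\,h(v_ay)\,g .
\]
A sequence in $Xe^*U_af^*W_{a'}g^\omega$ is accepted exactly when $xu_azv_{a'}\tau\in L$. It is therefore accepted if $a=a'$, and rejected if $(a,a')=(0,1)$.

We use one track for each occurrence of a literal in a clause. The layers are as follows.
\begin{itemize}
\item An initial vertex carries $X$ on all tracks.
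\item For each variable in turn, there is a layer with one vertex for each truth value. On the track of an occurrence of this variable, the vertex carries $U_1$ if it makes the literal true and $U_0$ otherwise. It carries $f$ on the tracks of earlier variables and $e$ on those of later variables.
\item For each clause in turn, there is a layer with one vertex for each nonempty set of its literal occurrences. The vertex carries $W_1$ on the tracks in this set and $W_0$ on the other tracks of the clause. It carries $g$ on the tracks of earlier clauses and $f$ on those of later clauses.
\item A final vertex has a self-loop and carries $g$ on all tracks.
\end{itemize}
Given a satisfying assignment, follow it and then select exactly the true literals of each clause. Every track has $a=a'$ and is accepted. Conversely, if all tracks of a path are accepted, then no false literal was selected. The assignment chosen by the path thus satisfies every clause.

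\smallskip
2) \emph{Condition (M) fails.} Put $Y_a=fz''h(v_a)z'f$. Choose $N\ge1$ such that $W_0=Y_0^N$ and $W_1=Y_1^N$ are both idempotent, and put $U_a=ex''h(u_a)z'fW_a$. After regrouping, the sequence $XU_aW_a^\omega$ corresponds to the word $xu_a(zv_a)^\omega$, so it is accepted. The sequence $XU_0(W_1W_0)^\omega$ corresponds to $xu_0((zv_0)^N(zv_1)^N)^\omega$, so it is rejected. We also have:
\[
Xe=X,\qquad U_af=U_aW_a=U_a,\qquad W_af=W_aW_a=W_a .
\]
Consequently, for $\xi\in\{f,W_0,W_1\}^\omega$:
\begin{itemize}
\item[(i)] the sequences in $Xe^*U_a\xi$ are accepted if $\xi$ contains $W_a$ infinitely often and its other terms are $f$; and
\item[(ii)] the sequences in $Xe^*U_0\xi$ are rejected if $\xi$ contains both $W_0$ and $W_1$ infinitely often.
\end{itemize}

Add the clause $y\lor\neg y$ for every variable $y$, and use one track for each literal. The initial vertex and the variable layers are as before, so a true literal receives $U_1$ and a false one receives $U_0$. They are followed by one layer for each clause, and the last clause layer is connected back to the first. The layer of a clause has a vertex for each of its literals $\lambda$. This vertex carries $W_1$ on the track of $\lambda$, $W_0$ on the track of the opposite literal, and $f$ elsewhere.

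Given a satisfying assignment, follow it and then always choose true literals. Because of the added clauses, (i) applies to every track. Conversely, suppose all tracks of a path are accepted. If two opposite literals were both chosen infinitely often, then by (ii) the one that received $U_0$ would have a rejected track. So the literals chosen infinitely often are consistent, and they include a literal of every clause.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (4)]
Let $L_t(\alpha)\in\mathcal L$ not be tame. Take the product of the structure from Lemma~\ref{lem:hard} with a two-state structure generating $\theta_t$. By Lemma~\ref{lem:isolate}, all its computations give $\Phi_n(\alpha)$ a value of at least $\tv_j$ exactly when the 3-CNF formula is unsatisfiable. This proves coNP-hardness. Under ETH, satisfiability of 3-CNF formulae with $M$ clauses cannot be decided in time $2^{o(M)}$~\cite{IPZ01}. Since $n\le6M$, the time bound follows.
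\end{proof}

The last sentence of Theorem~\ref{thm:main} is contained in Lemmas~\ref{lem:basic} and~\ref{lem:gap}, so the theorem is proved.

\begin{remark}
The algorithm of~\cite{APNT22} checks the bits from the fourth to the first, and each step relies on the success of the earlier ones. This does not weaken the lower bounds. They use only words on which $\Phi_n(\alpha)$ has the value $1111$ or $\tv_{t+1}$, so all steps before the one for bit $t$ succeed on them.
\end{remark}

\section{Case studies}
\label{sec:cases}

We now locate the patterns of rLTL within the trichotomy. Most of the negative answers come from a single obstruction.

\begin{lemma}[Late repair]
\label{lem:repair}
Suppose that $\sigma\notin L$ and that, for every $a$, the word $\sigma$ can be turned into a word of $L$ by changing finitely many letters, all at positions at least $a$. Then $L$ is not tame.
\end{lemma}

\begin{proof}
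Given $k$, take one repair within the positions $[k,a)$ and another within $[a+k,a')$, where $a$ and $a'$ are multiples of $k$. Cut $\sigma$ at $k$, $a$, $a+k$, and $a'$, and write it accordingly as $xu_0zv_1\tau$. The repaired words have the forms $xu_1zv_1\tau$ and $xu_0zv_0\tau$. Hence (E) fails.
\end{proof}

\subsection{Case study 1: The fourth bit}

The language $L_4(\alpha)$ belongs to the set $\mathcal L$ of Theorem~\ref{thm:main} for every $j$. If it is not tame, then model-checking is coNP-hard at all four thresholds. This happens under mild conditions.

\begin{theorem}
\label{thm:fourth}
The language $L_4(\alpha)$ is not tame in each of the following cases:
\begin{enumerate}
\item the outermost operator of $\alpha$ is $\ralways$, $\reventu$, or $\rrelease$, and $\alpha$ has the value $0001$ on some word;
\item $\alpha$ contains no $\rimplies$, negation is applied only to propositions, and membership in $L_4(\alpha)$ is not determined by a prefix of bounded length.
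\end{enumerate}
\end{theorem}

The formulae in (2) are of the kind obtained by putting an LTL formula in negation normal form and making its temporal operators robust.

\begin{proof}
1) We first claim that, for every formula and every word, bits $3$ and $4$ agree at all sufficiently late positions. We argue by induction on the formula. Propositions and negations take only the values $0000$ and $1111$. The value of $\land$, $\lor$, or $\rimplies$ is either $1111$ or the value of an argument. Next, $\reventu$, and $\runtil$ compute both bits in the same way from the corresponding bits of their arguments at present and future positions. At late positions, $\eventu\psi^{(4)}$ is equivalent to $\always\eventu\psi^{(4)}$, and hence to $\always\eventu\psi^{(3)}$. This settles $\ralways\psi$. It also settles $\varphi\rrelease\psi$, since $\eventu\varphi^{(3)}$ and $\eventu\varphi^{(4)}$ agree at late positions.

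By the choice of the outermost operator, $L_3(\alpha)$ and $L_4(\alpha)$ are closed under prepending letters. By hypothesis, there is an ultimately periodic word $yw^\omega\in L_4(\alpha)\setminus L_3(\alpha)$. Then $w^\omega\notin L_3(\alpha)$. The word $w^\omega$ is a suffix of itself at arbitrarily late positions, so the claim gives $w^\omega\notin L_4(\alpha)$. Now overwrite with $y$ the $|y|$ letters of $w^\omega$ that precede a large multiple of $|w|$. The result has the suffix $yw^\omega$, so it is in $L_4(\alpha)$. Lemma~\ref{lem:repair} applies.

2) The formula $\alpha^{(4)}$ is built from literals by $\land$, $\lor$, next, $\eventu$, and $\until$. Hence $L_4(\alpha)$ is open in the Cantor topology. If it were also closed, then by compactness it would be determined by a prefix of bounded length. So some $\sigma\notin L_4(\alpha)$ shares arbitrarily long prefixes with words $\sigma'\in L_4(\alpha)$. Each such $\sigma'$ has a prefix all of whose infinite extensions are in $L_4(\alpha)$. Overwriting the beginning of $\sigma$ with this prefix is a late repair, and Lemma~\ref{lem:repair} applies.
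\end{proof}

\subsection{Case study 2: GR(1), fairness, and reactivity patterns}
\label{subsec:patterns}

Table~\ref{tab:patterns} classifies some common patterns. For each of them, the first bit is the classical LTL reading.

\begin{table}[t]
\caption{The bits of some assumption patterns. S: simple. T: tame but not simple. H: not tame.}
\label{tab:patterns}
\centering
\begin{tabular}{llcccc}
\toprule
Name & Pattern & Bit 1 & Bit 2 & Bit 3 & Bit 4\\
\midrule
Invariant & $\ralways p$ & S & S & S & H\\
GR(1) assumption & $\ralways\reventu p$ & S & S & S & H\\
Strong fairness & $\neg\ralways\reventu p\lor\ralways\reventu q$ & T & T & T & H\\
Request-response & $\ralways(p\rimplies\reventu q)$ & H & T & S & H\\
\midrule
Anchored invariant & $p\land\ralways p$ & S & S & S & S\\
Two-valued fairness & $\neg\ralways\reventu p\lor\neg\neg\ralways\reventu q$ & T & T & T & T\\
\bottomrule
\end{tabular}
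\end{table}

Each entry S has the form~\eqref{eq:simple} with $d=1$. For request-response, note that the third bit is equivalent to $\always\eventu(\neg p\lor q)$.

Each entry T is the language of $\always\eventu p\Rightarrow\always\eventu q$. Membership depends only on the set of letters that occur infinitely often, and the admissible sets are closed under union. So the language is $1$-tame. Suppose it had the form~\eqref{eq:simple}. The word $(\{p\}^d\{q\}^d)^\omega$ would force $\{p\}^d\in R$. The word $\emptyset^\omega$ would force $\emptyset^d\in I$ and $\emptyset^{cd}\in F$ for some $c\ge1$. Then $(\emptyset^{cd}\{p\}^d)^\omega$ would be in the language, which is false.

The entries H are $\eventu p$, $\always\eventu p\Rightarrow\eventu q$, $\always(p\Rightarrow\eventu q)$, and $\eventu(\neg p\lor q)$. Lemma~\ref{lem:repair} applies to them with $\sigma=\emptyset^\omega$, $\{p\}^\omega$, $\{p\}\emptyset^\omega$, and $\{p\}^\omega$, respectively. In each case it is enough to change one letter.

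The second formula in the next result is the one used for the dining philosophers in~\cite[Section~7.4]{APNT22}.

\begin{corollary}
\label{cor:gr1}
For every $j\in\{1,2,3,4\}$, model-checking each of the families:
\[
\Bigl(\,\bigwedge_{i=1}^n\ralways\reventu p_i\Bigr)\rimplies\ralways\reventu q
\qquad\text{and}\qquad
\Bigl(\,\bigwedge_{i=1}^n\bigl(\neg\ralways\reventu p_i\lor\ralways\reventu q_i\bigr)\Bigr)\rimplies q
\]
at the threshold $\tv_j$ is coNP-complete, whereas their LTL readings can be checked in polynomial time. The first family can be checked in time $2^n$ times a polynomial. Under the Set Cover Conjecture, the base $2$ cannot be lowered.
\end{corollary}

\begin{proof}
Hardness follows from Table~\ref{tab:patterns}, Lemma~\ref{lem:hard}, and Remark~\ref{rem:bit4}. The set~\eqref{eq:bad} is defined by an LTL formula of length $\bigO(n)$ whose only temporal operators are $\always$ and $\eventu$. The existence of a computation satisfying such a formula is in NP~\cite{SC85}. The polynomial bound for the LTL readings is due to~\cite{EL87}, and is also a case of Lemma~\ref{lem:algorithm}.

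For the first family, bits $1$ to $3$ are handled by Lemma~\ref{lem:algorithm}. Bit $4$ is handled by recording the set of propositions $p_i$ seen so far. For the lower bound, suppose we ask whether at most $c$ given subsets cover $\{p_1,\dots,p_n\}$. Build $c$ layers, each with one state labeled by each subset, followed by a sink labeled $\emptyset$. Some computation violates the specification exactly when a cover exists. The Set Cover Conjecture~\cite{CDL16} implies that, for every $\varepsilon>0$, this question cannot be decided in time $(2-\varepsilon)^n$ times a polynomial.
\end{proof}

Corollary~\ref{cor:gr1} is consistent with the measurements in~\cite{APNT22}, which use general-purpose LTL model-checkers on a fixed system. It shows that, unless $\mathrm{P}=\mathrm{NP}$, the similar scaling seen there does not extend to the best worst-case algorithms for the two problems.

The table also suggests a remedy for invariants. The assumptions $\bigwedge_i\ralways p_i$ and $\bigwedge_i(p_i\land\ralways p_i)$ have equivalent LTL readings. They have the same robust value whenever all $p_i$ hold initially, and both can take all five values. Yet the first leads to a coNP-hard problem and the second to automata of linear size.

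For other patterns the cost of the robust reading is higher still.

\begin{example}[From linear automata to PSPACE]
\label{ex:pspace}
Consider the pattern:
\[
\alpha=\ralways\mathit{end}\land\Bigl(\bigl(\neg\mathit{set}\lor(\neg\mathit{test}\runtil\mathit{clear})\bigr)\runtil\mathit{end}\Bigr).
\]
Its LTL reading is equivalent to $\always\mathit{end}$, which is simple. Its fourth bit says that $\mathit{end}$ occurs, and that each $\mathit{set}$ before the first $\mathit{end}$ is followed by $\mathit{clear}$ before any $\mathit{test}$. We show that $\MC(\{\alpha\},\{\ralways q\},j)$ is PSPACE-complete for every $j$.

Membership follows from~\eqref{eq:bad} and LTL model-checking~\cite{SC85}. For hardness, we use the PSPACE-complete question of whether given deterministic finite automata accept a common word~\cite{Koz77}. Take one instance of $\alpha$ for each state $y$ of each automaton, with its own propositions $\mathit{set}_y$, $\mathit{test}_y$, $\mathit{clear}_y$ and a shared proposition $\mathit{end}$. To \emph{load} a state $y_0$ means to emit $\mathit{clear}_y$ for all states $y$ of its automaton, and in the next step $\mathit{set}_y$ for all of them except $y_0$. To \emph{read} $y$ means to emit $\mathit{test}_y$.

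The Kripke structure never emits $q$. It first loads the initial states and then proceeds in rounds. In a round it chooses a letter and, for each automaton in turn, chooses a state, reads it, and loads its successor under that letter. Instead of starting a round, it may read an accepting state of each automaton, emit all $\mathit{clear}_y$, and then emit $\mathit{end}$ forever. This structure has polynomial size. All fourth bits hold exactly when $\mathit{end}$ is reached and each state read is the one last loaded for its automaton. So a violation exists exactly when the automata accept a common word.
\end{example}

\subsection{Case study 3: How many truth values are affordable?}

The five truth values of rLTL are motivated by viewing $\always p$ as counting the positions where $p$ holds and where it fails~\cite{TN16,APNT22}. One may hope that a different way of counting would avoid the hardness found above. It does not.

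\begin{definition}[Counting semantics]
A \emph{counting semantics} for $\always p$ is a map $\nu$ from $(2^{\{p\}})^\omega$ to a linearly ordered set that is invariant under permutations of the positions and does not decrease when $p$ is added at any set of positions. Its \emph{thresholds} are the languages $\{\sigma\mid\nu(\sigma)\ge b\}$, for the values $b$ that it takes.
\end{definition}

\begin{proposition}
\label{prop:counting}
Every counting semantics that takes at least five values has an $\omega$-regular threshold $L$ that is not tame. For this threshold, every GBA for $L^{\otimes n}$ has at least $2^n$ states, and it is NP-hard to decide, given $n$ and a Kripke structure, whether some computation is in $L^{\otimes n}$. On the other hand, there is a counting semantics with four values whose thresholds are all simple.
\end{proposition}

\begin{proof}
Up to permutation, a word is determined by the number of positions without $p$ and the number of positions with $p$. The possible pairs form the chain:
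\[
(\infty,0)<(\infty,1)<\dots<(\infty,\infty)<\dots<(1,\infty)<(0,\infty).
\]
A word can be moved to any higher pair by adding $p$ at some positions, so every threshold is upward closed in this chain. Thus a threshold other than the set of all words is one of the following: ``$p$ holds at least $c$ times'' with $c\ge1$, $\always\eventu p$, $\eventu\always p$, or ``$p$ fails at most $c$ times'' with $c\ge0$.

Thresholds of the first kind are not tame, by Lemma~\ref{lem:repair} with $\sigma=\emptyset^\omega$. Those of the last kind violate (E) when $c\ge1$: let $p$ fail $c$ times in $u_0$, once in $v_1$, and nowhere else. Only the three thresholds $\always p$, $\eventu\always p$, and $\always\eventu p$ remain.

A semantics with at least five values has at least four distinct thresholds other than the set of all words. One of them is therefore not tame, and Lemmas~\ref{lem:basic}, \ref{lem:gap}, and~\ref{lem:hard} apply to it. The three remaining thresholds are simple and define a counting semantics with four values.
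\end{proof}

The four-valued semantics in the proof is that of $\ralways p$ with the values $0000$ and $0001$ identified.

\section{Conclusion}
\label{sec:conclusion}

We have determined when the exponential bounds for rLTL verification can be made polynomial, for assume-guarantee specifications built from fixed finite sets of patterns with invariants among the guarantees. Automata of polynomial size exist exactly when the relevant bits of the assumption patterns are simple, and then linear size in the number of assumptions suffices. Unless $\mathrm{P}=\mathrm{NP}$, a polynomial algorithm exists exactly when these bits are tame. The robust readings of invariants, GR(1) assumptions, and strong fairness fail both tests, and for each of them the fourth bit is the only one that is not tame.

Our classification does not subdivide the hard case. It contains coNP-complete problems (Corollary~\ref{cor:gr1}) and PSPACE-complete ones (Example~\ref{ex:pspace}), and we leave open where the boundary between them lies. We also leave open the optimal base of the exponential for a general hard pattern.

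\appendix

\section{Proof of Lemma~\ref{lem:gap}}
\label{app:gap}

\begin{proof}
The empty language is simple, so let $L\neq\emptyset$. Let $(h,d,T)$ be a stable morphism for $L$, and fix a GBA for $L^{\otimes n}$ with $M<2^n$ states.

We use the following observation three times. Let $\sigma_0,\sigma_1\in L$. For each $a\in\{0,1\}^n$, fix an accepting run $\rho_a$ on the word whose $i$-th track is $\sigma_{a_i}$, and choose a state $q_a$ of this run. Whatever the choices, there are $a\neq a'$ with $q_a=q_{a'}$. After exchanging $a$ and $a'$ if necessary, there is a track $i$ on which $\rho_a$ reads $\sigma_0$ and $\rho_{a'}$ reads $\sigma_1$. We call $(a,a',i)$ a \emph{collision}. Any accepting run assembled from pieces of $\rho_a$ and $\rho_{a'}$ reads a word of $L$ on track $i$.

\smallskip
\textbf{Step 1: the boxes $I$ and $A$.}
Let $\sigma_0,\sigma_1\in L$, let $t\ge0$, and choose as $q_a$ the state of $\rho_a$ after $t$ letters. A collision shows that the first $t$ letters of $\sigma_0$, followed by the remaining letters of $\sigma_1$, form a word of $L$.

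Let $\Sigma_t$ be the set of letters that occur at position $t$ in words of $L$. Applying the preceding fact at $t$ and then at $t+1$, we see that $L$ is closed under replacing the letter at position $t$ by any letter of $\Sigma_t$.

By~\eqref{eq:saturate} and~\eqref{eq:stable}, for all $c,c'\ge1$, the prefix of length $cd$ of a word of $L$ can be replaced by some word of length $c'd$ without leaving $L$. Hence $\Sigma_{t+d}=\Sigma_t$ for $t\ge d$. Put:
\[
I=\Sigma_0\cdots\Sigma_{d-1},\qquad A=\Sigma_d\cdots\Sigma_{2d-1},
\]
so that $L\subseteq IA^\omega$. Call $\tau\in A^\omega$ a \emph{good tail} if $u\tau\in L$ for some $u\in IA^*$. In that case $u'\tau\in L$ for \emph{every} $u'\in IA^*$: first adjust the length of $u$, and then change its letters one at a time. In particular, adding or removing finitely many initial blocks from $A$ does not affect whether a tail is good.

\smallskip
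\textbf{Step 2: the box $R$.}
For $0\le t<d$, let $R_t$ be the set of letters that occur, in some word of $L$, at infinitely many positions congruent to $t$ modulo $d$. Put $R=R_0\cdots R_{d-1}$. Then $R\subseteq A$ and $L\subseteq IA^*R^\omega$.

Say that a finite word \emph{recurs} in $\sigma$ if it occurs starting at infinitely many multiples of $d$. We claim that every prefix of a word of $R^+$ recurs in some word of $L$. We use induction on its length, the empty prefix being trivial.

Consider a prefix $yc$, where $c$ is a letter. Take $\sigma_0\in L$ in which $y$ recurs, and $\sigma_1\in L$ in which $c$ occurs at infinitely many positions congruent to $|y|$ modulo $d$. Both requirements are $\omega$-regular, so we may take the two words ultimately periodic, with a common period divisible by $d$. By Step 1, we may insert blocks from $A$ after the first block of either word. We can therefore arrange that there is an infinite set $P$ of positions, all congruent to $|y|$ modulo $d$, such that for each $t\in P$ the word $y$ ends just before position $t$ in $\sigma_0$ and the letter $c$ stands at position $t$ in $\sigma_1$.

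Choose as $q_a$ a state that $\rho_a$ reaches after $t$ letters for infinitely many $t\in P$, and take a collision $(a,a',i)$. Between two sufficiently distant such visits, $\rho_a$ makes a cycle that is longer than $|y|$ and meets all acceptance sets. Between two of its own such visits, $\rho_{a'}$ makes a cycle at the same state. Follow $\rho_a$ to the start of the first cycle, and then alternate the two cycles forever. This run is accepting. Both cycles have length divisible by $d$. On track $i$, the first ends with $y$ and the second begins with $c$. Hence $yc$ recurs in a word of $L$.

\smallskip
\textbf{Step 3: good elements.}
Call $s\in h(R^+)$ \emph{good} if $w^\omega$ is a good tail for a word $w\in R^+$ with $h(w)=s$. By~\eqref{eq:saturate}, this does not depend on $w$. We claim:
\begin{equation}
\label{eq:good}
\text{if $e,f\in h(R^+)$ are idempotent and $e$ is good, then $ef$ is good.}
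\end{equation}
Take $v,w\in R^+$ with $h(v)=e$ and $h(w)=f$. Passing to powers, we may assume $|v|=|w|$. By Step 2, $w^M$ recurs in some $\sigma_1\in L$. Infinitely many of its occurrences at multiples of $d$ start at positions with the same residue modulo $|v|$. Choose $u\in IA^*$ whose length has this residue, and keep only those occurrences with this residue that start after position $|u|$. Put $\sigma_0=uv^\omega$, which is in $L$ because $e$ is good.

Each occurrence of $w^M$ has $M+1$ boundaries of copies of $w$, counting both ends. These are also boundaries of copies of $v$ in $\sigma_0$. The run $\rho_a$ is in the same state at two of them. Choose as $q_a$ a state that is repeated in this way in infinitely many occurrences, and take a collision $(a,a',i)$.

By using two distant occurrences, we find in $\rho_a$ a cycle at $q_a$ that meets all acceptance sets and reads a positive power of $v$ on track $i$. Within one occurrence, we find in $\rho_{a'}$ a cycle at the same state that reads a positive power of $w$ on track $i$. Alternating the cycles as before gives:
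\[
uv^{c_0}\bigl(v^{c_1}w^{c_2}\bigr)^\omega\in L\qquad\text{for some }c_0\ge0\text{ and }c_1,c_2\ge1 .
\]
Since $h(v^{c_1}w^{c_2})=ef$, this proves~\eqref{eq:good}.

\smallskip
\textbf{Step 4: the language $F$.}
Let $F$ be the regular set of words $w\in R^+$ such that $h(w)$ is a good idempotent. We prove~\eqref{eq:simple}. Both of its sides are contained in $IA^*R^\omega$. By Ramsey's theorem, any $\sigma$ in this set can be written as $uw_1w_2\cdots$, where $u\in IA^*$ and the words $w_1,w_2,\ldots\in R^+$ have a common idempotent image $f$. By~\eqref{eq:saturate} and Step 1, $\sigma\in L$ if and only if $f$ is good.

If $\sigma\in L$, then every $w_i$ is in $F$, and so $\sigma\in IA^*(R^*F)^\omega$.

Conversely, let $\sigma\in IA^*(R^*F)^\omega$. For large $c$, some consecutive blocks strictly inside $w_1\cdots w_c$ spell a word of $F$. Hence $f=ses'$, where $e$ is a good idempotent and $s,s'\in h(R^+)$. Put $f'=es'fse$. Then:
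\[
f'f'=es'f\,(ses')\,fse=f'\qquad\text{and}\qquad ef'=f' ,
\]
so $f'$ is good by~\eqref{eq:good}. The sequence:
\[
s,\quad e,s',f,s,e,\quad e,s',f,s,e,\quad\dots
\]
can be grouped both as $s,f',f',\dots$ and as $f,f,f,\dots$. Replace its terms by preimages in $R^+$. The first grouping and Step 1 show that the resulting tail is good. The second grouping then shows that $f$ is good. Therefore $\sigma\in L$, and $L$ is simple.

\smallskip
\textbf{Decidability.}
The definitions of $I$, $A$, $R$, and $F$, and the inclusion $R\subseteq A$, do not use the GBA. These sets can be computed for every nonempty $\omega$-regular $L$ by finitely many emptiness tests. If they satisfy~\eqref{eq:simple}, then $L$ is simple. Conversely, if $L$ is simple, then Lemma~\ref{lem:linear} gives a GBA for $L^{\otimes n}$ with fewer than $2^n$ states for large $n$, and Steps 1 to 4 show that these sets satisfy~\eqref{eq:simple}. It therefore suffices to test this one equality between $\omega$-regular languages.
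\end{proof}

\end{document}
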